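\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{A short existence proof for a multiple fragmentation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the existence theorem of A.~Das for the linear multiple fragmentation equation, and we correct an omission in its statement. The fragmentation rate satisfies $S(x)\le S_0x^\alpha$ with $0\le\alpha\le r-1$, and the breakage function satisfies $xb(x,y)\le\bar b$. The solution is a sum over generations of fragments, and one space--time integral bounds this sum by a geometric series. No truncation, compactness argument or semigroup theory is used. We obtain a global mass-conserving solution in $L^1((x+x^r)\,\mathrm{d}x)$ for every nonnegative datum in that space. The same holds in Das's space $L^1((1+x^r)\,\mathrm{d}x)$ if and only if the mean number of fragments obeys an explicit growth condition, which is satisfied whenever that number is bounded. The original statement has no such condition, and a counterexample shows that it can fail without one.
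\end{abstract}

\maketitle

\section{Introduction}

When droplets, grains or polymer chains break independently of one another, their size distribution obeys a linear kinetic equation. Let $f(x,t)$ be the number density of particles of size $x\in\R_+:=(0,\infty)$ at time $t\ge0$. The multiple fragmentation equation is
\begin{align}\label{eq}
\partial_tf(x,t)=\B f(x,t)-S(x)f(x,t),\qquad
\B f(x,t):=\int_x^\infty b(x,y)S(y)f(y,t)\dd y,
\end{align}
and it is supplemented by the initial condition
\begin{align}\label{ic}
f(x,0)=f_0(x).
\end{align}
A particle of size $y$ breaks at rate $S(y)\ge0$, and $b(\cdot,y)\ge0$ is the size distribution of its fragments. Thus $b(x,y)=0$ for $x\ge y$, and
\begin{align}\label{mass}
\int_0^yxb(x,y)\dd x=y,\qquad \nu(y):=\int_0^yb(x,y)\dd x .
\end{align}
The first relation says that a breakage event preserves mass. The second defines the mean number of fragments.

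The theory of \eqref{eq} includes explicit solutions \cite{ZM}, weak compactness methods \cite{Stewart} and semigroup methods \cite{MLM,BL}; see the monograph \cite{BLL}. General weights are studied in \cite{KLL1,KLL2}. Power series in time are used in \cite{DET} for self-similar kernels and compactly supported data.

Das \cite{Das} recently studied an inverse design problem for \eqref{eq}. The main analytical result of that paper, \cite[Theorem~2.1]{Das}, asserts that there is a global mass-conserving solution, continuous in time with values in $L^1((1+x^r)\,\mathrm{d}x)$, under the assumptions $H_1$ and $H_2$ recalled in Section~\ref{S2}. Its proof truncates $S$ and quotes an existence theorem for the truncated equation. It then establishes moment bounds, local uniform bounds and equicontinuity in each variable, and passes to the limit along a diagonal subsequence given by the Arzel\`a--Ascoli theorem.

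The shortest earlier route that we know, and the closest to ours, is due to Banasiak \cite[Theorem~2.2]{Ban}. He assumes that $S$ is locally bounded on $[0,\infty)$, that $\nu(y)\le b_0(1+y^l)$, and that $\limsup_{y\to\infty}y^{-m}\int_0^yx^mb(x,y)\dd x<1$ for some $m>1$. He obtains a positive analytic semigroup on $L^1((1+x^r)\,\mathrm{d}x)$ for $r>\max\{1,l\}$. The construction is delegated to the Miyadera--Voigt perturbation theorem \cite{Voigt}. To reach Das's statement from there, one must still turn semigroup orbits into pointwise solutions and treat the excluded cases, among them $r=1$.

Our proof works directly with nonnegative functions of $(x,t)$. We sum the generations of fragments pointwise and integrate them against $e^{-\lambda t}(\lambda+S(x))w(x)$ for a suitable weight $w$. Because of the factor $\lambda+S$, the time integral can be evaluated exactly, and the generations decay geometrically on the whole time axis. The same estimate makes the gain and loss terms separately integrable, which gives the equation, continuity in time and conservation of mass. The only tools are Tonelli's theorem and the monotone and dominated convergence theorems.

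The ingredients have a long history. The series is the Dyson--Phillips expansion, or the minimal solution of Feller \cite{Feller} and Kato \cite{Kato}, and uniqueness through minimality belongs to the same theory. Lemma~\ref{lem} is a pointwise form of the Miyadera condition verified in \cite{Ban}, and geometric decay of the expansion also underlies \cite{Voigt}. Fitting the weight to the kernel is in the spirit of \cite{KLL1,KLL2}. Our contribution is the reduction of the whole existence proof to one estimate, together with the exact condition on $\nu$ under which the theorem holds.

\subsection{Contributions and organization of the work}
\begin{itemize}
\item Section~\ref{S2} contains the existence proof, which consists of Lemma~\ref{lem} and Theorem~\ref{thm}. Under $H_1$ and $H_2$ it gives a solution for the weight $x+x^r$. Under an additional condition $H_3$ on $\nu$ it gives one for the weight $1+x^r$. Uniqueness and continuous dependence follow as a corollary.
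\item Section~\ref{S3} shows that adding $H_3$ loses nothing. Under $H_1$, this condition is necessary for solvability in $L^1((1+x^r)\,\mathrm{d}x)$ for all nonnegative data. We also give continuous kernels and a continuous datum for which \cite[Theorem~2.1]{Das}, read with no condition on $\nu$, is false. The existence proof does not use this section.
\end{itemize}

\section{Existence for the forward problem}\label{S2}

All functions are assumed measurable. For $r\ge1$ and $p\in\{0,1\}$ we set
\[
X_{p,r}:=L^1\big(\R_+;(x^p+x^r)\,\mathrm{d}x\big),
\]
with norm $\|\cdot\|_{p,r}$ and positive cone $X_{p,r}^+$. We shall often use that $x^q\le x^p+x^r$ for $p\le q\le r$. In particular, $X_{0,r}$ embeds continuously in $X_{1,r}$. Moments are denoted by $\M_q(t):=\int_0^\infty x^qf(x,t)\dd x$. The notion of solution is that of \cite{Das}.

\begin{defn}\label{def}
A function $f\ge0$ on $\R_+\times[0,T]$ is a \emph{solution} of \eqref{eq}--\eqref{ic} if, for a.e.\ $x$, the function $f(x,\cdot)$ is continuous, $\B f(x,\cdot)\in L^1(0,T)$, and
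\begin{align}\label{int}
f(x,t)=f_0(x)+\int_0^t\big(\B f(x,s)-S(x)f(x,s)\big)\dd s\qquad\text{for all }t\in[0,T].
\end{align}
It is \emph{mass conserving} if $\M_1$ is constant on $[0,T]$.
\end{defn}

The assumptions of \cite{Das} are the following.
\begin{enumerate}
\item[$H_1$.] $S(x)\le S_0x^\alpha$ for all $x>0$, where $S_0>0$ and $0\le\alpha\le r-1$.
\item[$H_2$.] $xb(x,y)\le\bar b$ for all $0<x<y$, where $\bar b$ is a constant.
\end{enumerate}
To keep the number of particles finite we use a third one.
\begin{enumerate}
\item[$H_3$.] $\nu(y)S(y)\le\bar\nu\,\big(1+y^r+y^rS(y)\big)$ for a.e.\ $y>0$, where $\bar\nu>0$ is a constant.
\end{enumerate}
Given $H_1$, this holds if $\nu$ is bounded, and more generally if $\nu(y)/(1+y^r)$ is bounded.

\subsection{An estimate for one breakage event}

\begin{Lemma}\label{lem}
Assume $H_1$ and $H_2$. Let $p=1$, or let $p=0$ and assume also $H_3$. Then there are $\varepsilon,\lambda>0$ and $\theta\in(0,1)$ such that $w(x):=\varepsilon x^p+x^r$ satisfies
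\begin{align}\label{key}
S(y)\int_0^yw(x)b(x,y)\dd x\le\theta\,\big(\lambda+S(y)\big)\,w(y)\qquad\text{for a.e. }y>0.
\end{align}
\end{Lemma}

\begin{proof}
We first show that, for some $\delta\in(0,\frac12]$,
\begin{align}\label{top}
S(y)\int_0^yx^rb(x,y)\dd x\le\big(S_0+(1-2\delta)S(y)\big)\,y^r .
\end{align}
If $r=1$, then $S\le S_0$ and we take $\delta=\frac12$. If $r>1$, put $c:=1-1/(2\bar b)$, and note that $\bar b\ge1$ by \eqref{mass}. By $H_2$, the fragments in $(cy,y)$ carry mass at most $y/2$, so those in $(0,cy)$ carry at least $y/2$. Hence $\int_0^yx^rb(x,y)\dd x\le\frac12(1+c^{r-1})y^r$, and we take $\delta=\frac14(1-c^{r-1})$.

Next,
\begin{align}\label{low}
S(y)\int_0^yx^pb(x,y)\dd x\le C\big(y^p+y^r+y^rS(y)\big).
\end{align}
For $p=0$ this is $H_3$, with $C=\bar\nu$. For $p=1$ it follows from \eqref{mass} and $H_1$, with $C=S_0$. Multiply \eqref{low} by $\varepsilon:=\delta/C$ and add \eqref{top}. The left side of \eqref{key} is then at most
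\[
C\varepsilon y^p+(\delta+S_0)y^r+(1-\delta)S(y)y^r .
\]
This gives \eqref{key} with $\theta:=1-\delta$ and $\lambda:=(C+\delta+S_0)/\theta$.
\end{proof}

\subsection{Existence of global solutions}

For $f_0\ge0$ and $u\ge0$ define, with values in $[0,\infty]$,
\begin{align}\label{series}
u_0(x,t):=e^{-tS(x)}f_0(x),\qquad
\K u(x,t):=\int_0^te^{-(t-s)S(x)}\B u(x,s)\dd s,\qquad
f:=\sum_{k=0}^\infty\K^ku_0 .
\end{align}
The term $\K^ku_0$ is the density of the particles produced by exactly $k$ successive breakages.

\begin{Theorem}[Existence theorem]\label{thm}
Let $r\ge1$ and assume $H_1$ and $H_2$. Let $p=1$, or let $p=0$ and assume also $H_3$. If $f_0\in X_{p,r}^+$, then for every $T>0$ the function $f$ in \eqref{series} is a mass-conserving solution of \eqref{eq}--\eqref{ic}, and
\[
f\in\mathcal C\big([0,T];X_{p,r}^+\big).
\]
If, in addition, $f_0$ and $S$ are continuous on $\R_+$ and each $b(\cdot,y)$ is continuous on $(0,y)$, then $f$ is continuous on $\R_+\times[0,T]$.
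\end{Theorem}

The case $p=0$ is \cite[Theorem~2.1]{Das} with the missing condition on $\nu$ supplied. The last assertion covers the convention of \cite{Das} that kernels, data and solutions are continuous for $x>0$.

\begin{proof}
\emph{The estimate.} Take $w,\lambda,\theta$ from Lemma~\ref{lem}, and for $u\ge0$ put
\[
N(u):=\int_0^\infty\!\!\int_0^\infty e^{-\lambda t}\big(\lambda+S(x)\big)w(x)\,u(x,t)\dd x\dd t .
\]
Since $\int_s^\infty(\lambda+S)e^{-\lambda t}e^{-(t-s)S}\dd t=e^{-\lambda s}$, Tonelli's theorem and \eqref{key} give
\[
N(u_0)=\int_0^\infty wf_0\dd x,\qquad
N(\K u)=\int_0^\infty\!\!\int_0^\infty e^{-\lambda s}\,w\,\B u\dd x\dd s\le\theta N(u).
\]
Summing the geometric series, we get $N(f)\le N(u_0)/(1-\theta)$. The definition of $N$ and the inequality just displayed, with $u=f$, now yield
\begin{align}\label{flux}
\int_0^T\!\!\int_0^\infty w\,(\B f+Sf)\dd x\dd t\le2e^{\lambda T}N(f)\le\frac{2e^{\lambda T}}{1-\theta}\int_0^\infty wf_0\dd x<\infty .
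\end{align}

\emph{The equation.} By monotone convergence, $f=u_0+\K f$ at every point. By \eqref{flux}, $\B f(x,\cdot)\in L^1(0,T)$ for a.e.\ $x$. For such $x$, the identity $f=u_0+\K f$ is the variation of constants formula for the scalar problem $v'=\B f(x,\cdot)-S(x)v$, $v(0)=f_0(x)$. So $f(x,\cdot)$ is continuous and satisfies \eqref{int}. For $0\le t\le t'\le T$ it follows that
\[
\int_0^\infty w(x)\,|f(x,t')-f(x,t)|\dd x\le\int_t^{t'}\!\!\int_0^\infty w\,(\B f+Sf)\dd x\dd s .
\]
As $w$ is comparable to $x^p+x^r$, \eqref{flux} shows that $f\in\mathcal C([0,T];X_{p,r}^+)$.

\emph{Mass conservation.} By Tonelli's theorem and \eqref{mass},
\[
\int_0^t\!\!\int_0^\infty x\,\B f\dd x\dd s=\int_0^t\!\!\int_0^\infty x\,Sf\dd x\dd s .
\]
The right side is finite by \eqref{flux}. Multiplying \eqref{int} by $x$ and integrating therefore gives $\M_1(t)=\M_1(0)$.

\emph{Continuity.} Under the additional assumptions $u_0$ is continuous. For $x>a>0$ and $t\in[0,T]$,
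\[
\K f(x,t)=\int_0^T\!\!\int_a^\infty\Big[\mathbf 1_{\{s<t\}}\,e^{-(t-s)S(x)}\,b(x,y)\Big]S(y)f(y,s)\dd y\dd s .
\]
The bracket is at most $\bar b/a$, and it is continuous at $(x,t)$ unless $y=x$ or $s=t$. The factor $Sf$ is integrable on $(a,\infty)\times(0,T)$ by \eqref{flux}. By dominated convergence $\K f$ is finite and continuous, and hence so is $f=u_0+\K f$.
\end{proof}

\subsection{Continuous dependence on initial data and uniqueness}

\begin{Corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm}, $f$ is the only solution in $\mathcal C([0,T];X_{p,r}^+)$. If $\hat f$ is the solution with datum $\hat f_0\in X_{p,r}^+$, then
\[
\sup_{t\in[0,T]}\|f(t)-\hat f(t)\|_{p,r}\le\kappa\,\|f_0-\hat f_0\|_{p,r},
\]
where $\kappa$ does not depend on the data.
\end{Corollary}

\begin{proof}
Let $g$ be a solution in this class with datum $f_0$. Variation of constants gives $g=u_0+\K g$ for a.e.\ $x$ and all $t$. Iterating and using $g\ge0$, we find $g\ge f$. By $H_1$ we have $xS(x)\le S_0(x^p+x^r)$, so $xSg$ is integrable on $\R_+\times(0,T)$, and $g$ conserves mass by the argument above. Thus $g(t)-f(t)$ is nonnegative and has zero mass, so it vanishes a.e.

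Let $h$ be the series \eqref{series} for the datum $|f_0-\hat f_0|$. The series is additive and monotone in the datum, so $|f-\hat f|\le h$. The estimate follows from \eqref{int} and \eqref{flux} applied to $h$.
\end{proof}

\begin{Remark}
Suppose that only $H_1$ and $H_2$ hold, and let $f_0\in X_{0,r}^+$. By Corollary~\ref{cor} with $p=1$, any solution in $\mathcal C([0,T];X_{0,r}^+)$ equals \eqref{series}. So even when $H_3$ fails, our construction gives the solution asserted in \cite{Das} for every datum for which it exists.
\end{Remark}

\section{Necessity of the condition on the number of fragments}\label{S3}

\subsection{A converse to the existence theorem}

\begin{Proposition}\label{prop}
Assume $H_1$ and let $T>0$.
\begin{enumerate}
\item[i.] If \eqref{eq}--\eqref{ic} has a solution in $\mathcal C([0,T];X_{0,r}^+)$, then
\begin{align}\label{nec}
\int_0^\infty\nu(y)\big(1-e^{-TS(y)}\big)f_0(y)\dd y<\infty .
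\end{align}
\item[ii.] If such a solution exists for every $f_0\in X_{0,r}^+$, then $H_3$ holds. When $\nu$ is locally bounded on $\R_+$, it suffices that one exists for every continuous $f_0\in X_{0,r}^+$.
\end{enumerate}
\end{Proposition}

\begin{proof}
i. Integrating \eqref{int} in $x$ and using $S(x)\le S_0(1+x^r)$, we obtain
\[
\int_0^T\!\!\int_0^\infty\nu Sf\dd y\dd t=\int_0^T\!\!\int_0^\infty\B f\dd x\dd t
=\M_0(T)-\M_0(0)+\int_0^T\!\!\int_0^\infty Sf\dd x\dd t<\infty .
\]
Variation of constants gives $f\ge e^{-tS}f_0$. Inserting this on the left proves \eqref{nec}.

ii. Put $h(y):=\nu(y)(1-e^{-TS(y)})/(1+y^r)$, and suppose that $h$ is not essentially bounded. Then there are probability densities $g_n$ with $\int hg_n\dd y\ge2^n$. The datum
\[
f_0(y):=\frac1{1+y^r}\sum_{n\ge1}2^{-n}g_n(y)
\]
lies in $X_{0,r}^+$ and violates \eqref{nec}. If $\nu$ is locally bounded, so is $h$. In that case the $g_n$ can be chosen continuous and compactly supported in distinct intervals $(2^k,2^{k+1})$, $k\in\mathbb Z$, which makes $f_0$ continuous on $\R_+$.

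In either case we have a contradiction, so $h\in L^\infty(\R_+)$. Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$,
\[
\nu(y)S(y)\le\|h\|_\infty\big(T^{-1}+S(y)\big)(1+y^r)\qquad\text{for a.e. }y .
\]
Together with $S(y)\le S_0(1+y^r)$, this gives $H_3$.
\end{proof}

\subsection{A counterexample}

We now show that $H_1$ and $H_2$ alone do not suffice in $X_{0,r}$. Let $S\equiv1$, so that $H_1$ holds for every $r\ge1$. Put $\eta(y):=\exp(-2-e^y)$ and
\[
b(x,y):=\gamma(y)\,\frac{(1-x/y)_+}{x+\eta(y)y},\qquad
\frac1{\gamma(y)}:=\int_0^1\frac{z(1-z)}{z+\eta(y)}\dd z\in\Big[\frac1{12},\frac12\Big].
\]
Then $b$ is continuous on $\R_+^2$, vanishes for $x\ge y$, and satisfies \eqref{mass} and $H_2$ with $\bar b=12$. The mean number of fragments is finite, and
\[
\nu(y)=\gamma(y)\int_0^1\frac{1-z}{z+\eta(y)}\dd z\ge2\Big(\log\frac1{\eta(y)}-1\Big)=2+2e^y .
\]
For $f_0(x)=e^{-x}$ the integral in \eqref{nec} diverges. Hence there is no solution in $\mathcal C([0,T];X_{0,r}^+)$ for any $T>0$ and $r\ge1$. The step of \cite{Das} that requires a condition on $\nu$ is the bound on the zeroth moment, inequality (2.7) of that paper.

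\begin{Remark}
We have not treated the control problem of \cite{Das}. Theorem~3.1 there states that $\|f(T)-f^*\|_{L^2}$ attains its infimum over the data $f_0\in X_{0,r}^+\cap L^2$ with $f_0\le M$. That statement also needs a further hypothesis. For $S\equiv0$ and the target $f^*(x)=M/(1+x)$, the data $e^{-x/n}f^*(x)$ show that the infimum is zero. It is not attained, because $f(T)=f_0$ is integrable and $f^*$ is not.
\end{Remark}

\end{document}
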